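# Short Proofs of the Convergence Guarantees for Dynamic Estimation of Non-Parametric Choice Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give short, self-contained proofs of the primal and dual convergence theorems of Ho-Nguyen and Kılınç-Karzan for estimating a non-parametric choice model from changing data. The primal proof compares each Frank-Wolfe step with a longer trial step. It yields a stronger bound, which shows that the method needs no minimum rate of data convergence. The dual proof uses a single tangent plane in place of a saddle point reformulation. The dual results are proved exactly as stated. The primal bound is false as printed, because of two slips in its coefficients, and we prove its corrected form.

## 1 Introduction

A non-parametric choice model is a probability distribution over rankings of products. Fitting one amounts to minimizing a convex distance to observed choice frequencies, over a polytope that is accessed through linear optimization. In the dynamic setting, the frequencies are revised while the algorithm runs.

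Ho-Nguyen and Kılınç-Karzan [4] give two guarantees for this problem. The first, [4, Theorem 3.1], concerns the Frank-Wolfe (F-W) algorithm and gives convergence only if the data converge quickly. The second, [4, Theorems 3.2 and 3.3], concerns a dual method introduced to avoid that restriction. We reprove both and keep their numbering.

**Related literature.** The curvature-based analysis of F-W is presented in Jaggi [7]. The work closest to our primal proof is Freund and Grigas [3]. They use weighted telescoping, which we borrow, and obtain an error of $O(1/T+T\delta)$ for the $(\delta,L)$-oracle of Devolder et al. [2]. Our use of a lowered tangent follows that oracle model. Errors are known not to accumulate when the *gradients* are assumed to be accurate; see [3], Hu [6], and Kaiser and Sutter [8]. The assumption on the data in [4] compares only function values.

The dual method averages best responses, as in Nedić and Ozdaglar [9] and Agrawal and Devanur [1]. Wang et al. [10] develop this idea systematically through the Fenchel game. The journal version [5] of [4] uses a general primal-dual saddle point framework. The regret bound that we need is due to Zinkevich [11], and we include his argument for completeness.

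**Our contributions.** The primal proof in [4] carries three families of data errors through an unrolled recursion, evaluates products of step sizes, and treats the last two iterations separately. We absorb the data error into one affine function at the outset, after which one chain of inequalities and a telescoping sum finish the proof.

The step we add to the argument of [3] is a single use of convexity along a trial step. With it, the same few lines give convergence at any data rate under the primal assumptions. That conclusion then needs neither the conjugates and online learning of the dual approach in [4] nor the gradient hypothesis of [8]. We have not seen this step used for F-W, although the resulting trade-off is familiar from finite differences and from the gradient error estimates in [2].

For the dual theorem, the original proof is already short and our simplification is more modest. We keep the standard averaging idea, but dispense with biconjugation, the minimax identity and the Mirror Descent setup. No result from the literature is invoked in any of our proofs.

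**Notation.** We write $[n]=\{1,\dots,n\}$ and $r_+=\max\{r,0\}$. The symbol $\nabla$ denotes a fixed choice of subgradient, whose existence is part of any assumption that mentions it.

## 2 Data and Model

Fix assortments $\mathcal A_1,\dots,\mathcal A_m\subseteq[n]$ and let $N=\sum_j|\mathcal A_j|$. A ranking $\sigma$ of $[n]$ determines a vector $v(\sigma)\in\{0,1\}^N$ that marks its top item in each assortment. The choice probabilities generated by distributions over rankings form the polytope $X=\operatorname{conv}\{v(\sigma)\}$. Our proofs use only that $X$ is non-empty, compact and convex.

Fit is measured by a function $D\ge0$ such that $D(x,x)=0$ and each $D(\cdot,q)$ is convex and continuous. At iteration $t$ we see an estimate $p^t$ of the unknown vector $p$. We put
$$F:=D(\cdot,p),\qquad F^t:=D(\cdot,p^t),\qquad \operatorname{Opt}:=\min_{x\in X}F(x).$$

## 3 Convergence Guarantees for Dynamic Estimation

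Both methods minimize an affine function over $X$ at each iteration. We use this only through the following observation: if $\ell\le H$ on $X$ and $z$ minimizes $\ell$ over $X$, then
$$\ell(z)\le\min_{x\in X}H(x).\tag{1}$$
The three theorems below are proved in Appendix A.

### 3.1 Primal Guarantee via a Trial Step

The hypotheses are those of [4].

**Assumption 3.1.** There is a continuous increasing $g_D:[0,\infty)\to[0,\infty)$ with $g_D(0)=0$ such that $D(x,q)-D(x,q')\le g_D(D(q',q))$ for all $x,q,q'$.

**Assumption 3.2.** There is $C_D<\infty$ such that, for all $t\geq1$, $x,s\in X$ and $\alpha\in[0,1]$,
$$F^t(x+\alpha(s-x))\le F^t(x)+\alpha\langle\nabla F^t(x),s-x\rangle+C_D\alpha^2 .$$

Define the data errors
$$a_t:=g_D(D(p^t,p)),\qquad b_t:=g_D(D(p,p^t)),\qquad e_t:=a_t+b_t .$$
Assumption 3.1 then gives
$$F^t-b_t\le F\le F^t+a_t .\tag{2}$$
Starting from any $x^1\in X$, the dynamic F-W algorithm sets
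$$z^t\in\arg\min_{z\in X}\langle\nabla F^t(x^t),z\rangle,\qquad x^{t+1}=x^t+\gamma_t(z^t-x^t),\qquad \gamma_t=\frac2{t+1}.\tag{3}$$

**Theorem 3.1.** *Let Assumptions 3.1 and 3.2 hold, and let $T\ge2$. For any numbers $\alpha_t\in[\gamma_t,1]$, the iterates (3) satisfy*
$$F(x^T)-\operatorname{Opt}\le\frac{2}{T(T-1)}\sum_{t=1}^{T-1}t\Big(C_D\alpha_t+\frac{e_t}{\alpha_t}\Big).\tag{4}$$
*In particular,*
$$F(x^T)-\operatorname{Opt}\le\frac{4C_D}{T}+\frac1{T(T-1)}\sum_{t=1}^{T-1}t(t+1)(a_t+b_t).\tag{5}$$

Inequality (5) is the corrected form of [4, Theorem 3.1]. After collecting terms, the right-hand side printed there for $T\geq 4$ is
$$\frac{4C_D}{T}+\frac1{T(T-1)}\left[\sum_{t=1}^{T-3}t(t+1)a_t+\sum_{t=1}^{T-1}\Big(t(t-1)+\frac{4t}{t+1}\Big)b_t\right].\tag{6}$$
This departs in two ways from what the recursion in [4, Appendix B] yields. The terms in $a_{T-2}$ and $a_{T-1}$ are missing, and $t(t+1)\gamma_t^2=4t/(t+1)$ appears in place of $t(t+1)\gamma_t=2t$. Repairing these two slips gives exactly (5).

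The next proposition shows that each slip invalidates the bound. It is proved in Appendix B and is not used in the proofs of the theorems.

**Proposition 3.1.**

*(i) The bound (6) fails for a choice problem with two products that satisfies Assumptions 3.1 and 3.2.*

*(ii) Let $a_t,b_t\ge0$ satisfy $\alpha_t:=\sqrt{a_t+b_t}\in[\gamma_t,1]$ for $t\in[T-1]$. There is an instance on a simplex, with these data errors and $C_D=1$, on which a run of (3) attains equality in (4). As a consequence, on general domains (6) remains false when its first sum is extended to $T-1$.*

The numbers $\alpha_t$ occur only in the analysis, so they may depend on the unknown errors.

**Remark 3.1.** Take $\alpha_t=\min\{1,\gamma_t+\sqrt{e_t/C_D}\}$, or $\alpha_t=1$ if $C_D=0$. Then $C_D\alpha_t\le C_D\gamma_t+\sqrt{C_De_t}$ and $e_t/\alpha_t\le e_t+\sqrt{C_De_t}$, so (4) gives
$$F(x^T)-\operatorname{Opt}\le\frac{4C_D}{T}+\frac2{T(T-1)}\sum_{t=1}^{T-1}t\big(2\sqrt{C_De_t}+e_t\big).$$
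The last term is a weighted average, and it tends to zero whenever $e_t\to0$. Hence the unmodified F-W algorithm converges whenever $D(p^t,p)\to0$ and $D(p,p^t)\to0$, however slowly. For example, if $e_t$ is of order $t^{-1/2}$, the error is $O(T^{-1/4})$, whereas the right-hand side of (5) diverges.

### 3.2 Dual Guarantee via a Single Tangent

Let $D_*(y,q):=\sup_{x\in\mathbb R^N}\{\langle x,y\rangle-D(x,q)\}$. The hypothesis is again the one used in [4].

**Assumption 3.3.** All subgradients $\nabla_xD(x,q)$ lie in a norm ball $Y=\{y:\|y\|\le G\}$. Moreover, there are constants $L_D,L_{D,*}\ge0$ such that, for all $y,q,q'$,
$$\min_{x\in X}D(x,q)\le\min_{x\in X}D(x,q')+L_DD(q,q'),\qquad D_*(y,q)\le D_*(y,q')+L_{D,*}D(q,q').$$

Given dual points $y^1,\dots,y^T$, the dual method sets
$$z^t\in\arg\min_{z\in X}\langle z,y^t\rangle,\qquad f^t(y):=\langle z^t,y\rangle-D_*(y,p^t),\qquad \bar x:=\frac1T\sum_{t=1}^Tz^t,$$
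and outputs $\bar x$. Its average regret is
$$R_T:=\max_{y\in Y}\frac1T\sum_{t=1}^T\big(f^t(y)-f^t(y^t)\big).$$

**Theorem 3.2.** *Under Assumption 3.3, for every sequence $y^1,\dots,y^T$,*
$$F(\bar x)-\operatorname{Opt}\le R_T+\frac{L_D+L_{D,*}}{T}\sum_{t=1}^TD(p^t,p).$$

**Theorem 3.3.** *If $\nabla_yD_*(y,p^t)$ is bounded uniformly over $y\in Y$ and $t\ge1$, then each $y^t$ can be computed from $y^{t-1}$ and $f^{t-1}$ in such a way that $R_T=O(1/\sqrt T)$.*

## A Proofs of the Theorems in Section 3

**Proof of Theorem 3.1.** Fix $t$, and let
$$\ell(x):=F^t(x^t)+\langle\nabla F^t(x^t),x-x^t\rangle-b_t$$
be the tangent of $F^t$ at $x^t$, lowered by $b_t$. Then $\ell\le F$ by (2), so $\ell(z^t)\le\operatorname{Opt}$ by (1). At the trial point $w:=x^t+\alpha_t(z^t-x^t)$, inequality (2) and Assumption 3.2 give
$$F(w)\le\ell(w)+C_D\alpha_t^2+e_t\le(1-\alpha_t)F(x^t)+\alpha_t\operatorname{Opt}+C_D\alpha_t^2+e_t .$$

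Put $\delta_t:=F(x^t)-\operatorname{Opt}$. The point $x^{t+1}$ lies a fraction $\gamma_t/\alpha_t\le1$ of the way from $x^t$ to $w$. By convexity of $F$,
$$\delta_{t+1}-\delta_t\le\frac{\gamma_t}{\alpha_t}\big(F(w)-F(x^t)\big)\le\gamma_t\Big(-\delta_t+C_D\alpha_t+\frac{e_t}{\alpha_t}\Big).$$
Multiplying by $t(t+1)$ gives
$$t(t+1)\delta_{t+1}-(t-1)t\,\delta_t\le2t\Big(C_D\alpha_t+\frac{e_t}{\alpha_t}\Big).$$
Summing over $t\in[T-1]$ proves (4). For (5), take $\alpha_t=\gamma_t$ and use $t\gamma_t\le2$. $\square$

**Proof of Theorem 3.2.** Let $\bar y:=\nabla F(\bar x)\in Y$. The supremum defining $D_*(\bar y,p)$ is attained at $\bar x$, so $D_*(\bar y,p)=\langle\bar x,\bar y\rangle-F(\bar x)$. Assumption 3.3 therefore gives
$$f^t(\bar y)\ge F(\bar x)+\langle z^t-\bar x,\bar y\rangle-L_{D,*}D(p^t,p).$$
By the definition of $D_*$, the function $\langle\cdot,y^t\rangle-D_*(y^t,p^t)$ lies below $F^t$. It is minimized over $X$ at $z^t$, so (1) and Assumption 3.3 give
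$$f^t(y^t)\le\min_{x\in X}F^t(x)\le\operatorname{Opt}+L_DD(p^t,p).$$
Subtract the second inequality from the first and average over $t$. The inner products sum to zero, and the left-hand side is at most $R_T$. $\square$

**Proof of Theorem 3.3** (after [11]). Since $X$ is compact, the supergradients $h^t:=z^t-\nabla_yD_*(y^t,p^t)$ of $f^t$ at points $y^t\in Y$ satisfy $\|h^t\|_2\le M$ for some constant $M$. Let $\eta=1/\sqrt T$ and $y^1=0$, and let $y^{t+1}$ be the Euclidean projection of $y^t+\eta h^t$ onto $Y$. Projection does not increase the distance to any $y\in Y$. Hence
$$2\eta\big(f^t(y)-f^t(y^t)\big)\le2\eta\langle h^t,y-y^t\rangle\le\|y^t-y\|_2^2-\|y^{t+1}-y\|_2^2+\eta^2M^2 .$$
Summing over $t\in[T]$ gives $R_T\le\big(\max_{y\in Y}\|y\|_2^2+M^2\big)/(2\sqrt T)$. $\square$

## B Examples for the Primal Bound

In both examples, $D(x,q)=\phi(x-q)$ for a non-negative sublinear function $\phi$. Subadditivity of $\phi$ gives Assumption 3.1 with $g_D(r)=r$.

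**Proof of Proposition 3.1(i).** Take two products and the single assortment $\{1,2\}$. Identify a probability vector with its second coordinate, so that $X=[0,1]$. Let $\phi(r)=\max\{r,-r/2\}$, $p=0$ and $p^2=p^3=1$, with $p^t=0$ for all other $t$.

On $X$ we have $D(x,0)=x$ and $D(x,1)=(1-x)/2$. Taking these slopes as subgradients gives $C_D=0$. The algorithm selects $z^1=0$ and $z^2=z^3=1$, so $F(x^4)-\operatorname{Opt}=5/6$. On the other hand, $a_1=b_1=0$ and $b_2=b_3=1/2$, so for $T=4$ the value of (6) is
$$\frac1{12}\Big(\frac{14}3+9\Big)\cdot\frac12=\frac{41}{72}<\frac56 .\qquad\square$$

**Proof of Proposition 3.1(ii).** Write points as $(\xi,u)\in\mathbb R^{T-1}\times\mathbb R^{T-1}$, and let $\mathbf 1_t$ be the $t$-th unit vector. Define
$$X=\Big\{(\xi,0):\xi\ge0,\ \sum_s\xi_s\le1\Big\},\qquad \phi(\xi,u)=\sum_{s=1}^{T-1}\max_{0\le\rho\le\alpha_s}\big(2\rho\,\xi_s+(b_s-\rho^2)u_s\big)_+ .$$
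Take $p=0$, $p^t=(0,-\mathbf 1_t)$ for $t<T$, and $p^t=p$ afterwards. For $t<T$ we have $D(p^t,p)=a_t$ and $D(p,p^t)=b_t$, and on $X$,
$$F=\sum_s2\alpha_s\xi_s,\qquad F^t=F-a_t+(\alpha_t-\xi_t)_+^2 .$$
The maxima defining $F^t$ are attained at $\rho=\alpha_s$ for $s\ne t$, and at $\rho=\min\{\xi_t,\alpha_t\}$ for $s=t$. These choices define a subgradient whose $\xi$-part is the gradient of the displayed formula. Thus Assumption 3.2 holds with $C_D=1$.

Start from $x^1=0$. If $x^t$ has $\xi_t=0$, then this gradient has $t$-th entry zero and all other entries positive, so $z^t=(\mathbf 1_t,0)$ is a valid choice in (3). By induction, this choice is available at every step, and it leads to a point $x^T$ with $\xi_t=2t/(T(T-1))$. Since $\operatorname{Opt}=0$,
$$F(x^T)-\operatorname{Opt}=\frac2{T(T-1)}\sum_{t=1}^{T-1}2t\alpha_t ,$$
which equals the right-hand side of (4) because $e_t=\alpha_t^2$.

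Finally, take $a_t=0$ and $b_t=\gamma_t^2$, so that the range of the first sum in (6) is irrelevant. The true error minus (6) is then
$$\frac4{T(T-1)}\sum_{t=1}^{T-1}\frac{t^2-4t-1}{(t+1)^3}.$$
The sum diverges to $+\infty$, so (6) fails for all large $T$. $\square$
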